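# Working Memory and the Entropy of Semantic Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A random ensemble of $K$-ary semantic trees has an entropy rate close to the one that language models measure for real texts. The two rates are defined in different ways: the first belongs to a finished tree, the second to a predictor moving from left to right. Here we ask how much memory such a predictor needs in order to reach the entropy rate of the ensemble. We write the tree as a bracketed string, with empty chunks shown and word identities omitted, and measure memory by the average entropy of the predictor's state. For fixed $K$, in the limit of long texts and then of small $\varepsilon$, we prove that coming within $\varepsilon$ nats per token of the entropy rate takes $(c_K+o(1))\ln^2(1/\varepsilon)$ nats. When only closing brackets are written, $c_K=(K-1)/[12(H_K-1)]$, where $H_K$ is the harmonic number. This cost increases with $K$. Writing opening brackets as well divides it by $K/2$ and reverses the trend. The proof also gives a forgetting law: over a wide range of ages $A$, any such predictor must typically locate the relevant chunk boundaries to within about $A^{3/2}\varepsilon^{1/2}$ tokens. A predictor restricted to a context window needs a window of $\varepsilon^{-1+o(1)}$ tokens.

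## I. Introduction

A reader who anticipates the next word does so from memory. The earlier pages are no longer in view, and whatever they say about the continuation must have been carried forward. The entropy rate ignores this cost, since it is the surprisal of a predictor with access to the entire past. Predictors with limited memory do worse, and the relation between their memory and their loss is called the memory–surprisal trade-off [1].

Zhong, Sivan, Can, Katkov and Tsodyks [2] proposed that much of the entropy of language comes from its hierarchical organization. They model a text by a tree in which every chunk is cut at random into at most $K$ parts [3]. The entropy rate $h_K$ of this ensemble, analyzed in [4], is close to language-model estimates for several corpora. They also interpret $K$ as a load on working memory, and leave open how memory and entropy are related.

The ensemble makes it possible to pose this question exactly. Its trees are generated from the top down, but a reader meets them from left to right. How much must that reader remember to predict at a rate close to $h_K$?

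In the present work we find the answer to leading order, including the constant. We first turn the ensemble into a next-token prediction problem and state its memory cost. We then describe what the memory has to contain, and compare it with a context window. Complete proofs are in the Supplementary Information (SI).

## II. Reading a random tree

Fix $K\ge2$. A *chunk* of $n\ge 2$ tokens chooses one of the
$$Z_K(n)=\binom{n+K-1}{K-1}$$
ways of dividing itself into $K$ ordered, possibly empty parts, all with equal probability. If one part receives all $n$ tokens, the chunk is *unsplit*, and that part is a leaf which we call a *run*. Otherwise every part with at least two tokens is a chunk and divides independently. A root of $N$ tokens produces the tree $T$ with probability
$$P(T)=\prod_{\text{chunks }v}\frac1{Z_K(n_v)} .\tag{1}$$
This is the ensemble of [2]. Its entropy satisfies $H(N)/N\to h_K$ [4].

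To write the tree down, we use $0$ for an empty part, $\bullet$ for a single token and $\bullet{*}\cdots{*}$ for a run, with one symbol per token. In the **plain form**, a chunk is written as its $K$ parts followed by a closing bracket. In the **marked form** it is also preceded by an opening bracket. For example, take $K=2$ and a root of three tokens divided as $(1,2)$, whose second part is unsplit as $(0,2)$. It reads
$$\bullet\;0\;\bullet{*}\;)\;)\quad\text{(plain)},\qquad (\;\bullet\;(\;0\;\bullet{*}\;)\;)\quad\text{(marked)}.$$
The marked form announces each unit in advance, as headings do. In the plain form a unit is recognized only when it ends.

Let $X_t$ consist of the symbols after token $t-1$, up to and including token $t$. We follow the text by dummy tokens $\bullet$, so that $X_{N+1}$ carries the last brackets. Either form determines the tree, and therefore
$$\sum_{t=1}^{N+1}H(X_t\mid X_{<t})=H(N).\tag{2}$$
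An ideal next-token predictor thus has surprisal rate $h_K$ in both forms.

A **reader** has a discrete memory state $M_t$. The initial state is fixed, and $M_t$ is computed from $M_{t-1}$, $X_t$ and fresh independent randomness. The reader predicts $X_t$ by a distribution $q_t(\cdot\mid M_{t-1})$. Its rules may depend on $t$ and $N$ and may be arbitrarily complicated. Its **excess surprisal** is $N^{-1}\sum_{t\le N+1}\varepsilon_t$, where
$$\varepsilon_t=\mathbb E[-\ln q_t(X_t\mid M_{t-1})]-H(X_t\mid X_{<t})\ge0 .\tag{3}$$
Following [1], we measure memory by entropy:
$$\mathcal M_N(\varepsilon)=\inf\Big\{\frac1N\sum_{t=1}^N H(M_t):\ \text{excess surprisal}\le\varepsilon\Big\}.\tag{4}$$
Throughout, $K$ is fixed, $o(1)$ refers to $\varepsilon\to0$, and $N$ is any length above a threshold $N_0(K,\varepsilon)$.

## III. Memory cost of the entropy rate

Write $H_K=1+\frac12+\dots+\frac1K$.

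**Theorem 1.** *For every $K\ge2$,*
$$\mathcal M_N(\varepsilon)=(c_K+o(1))\ln^2\frac1\varepsilon,\qquad 
c_K^{\rm plain}=\frac{K-1}{12(H_K-1)},\qquad c_K^{\rm marked}=\frac2K\,c_K^{\rm plain}.\tag{5}$$
*The upper bound is attained by a randomized reader with $\exp(O(\ln^2(1/\varepsilon)))$ states whose rules depend on neither $t$ nor $N$.*

In particular, the logarithm of the least number of states is $\Theta(\ln^2(1/\varepsilon))$. No number of states polynomial in $1/\varepsilon$ is sufficient.

For the branching factors fitted in [2], the constants are as follows.

| Corpus in [2] | $K$ | $c_K^{\rm plain}$ | $c_K^{\rm marked}$ |
|---|---|---|---|
| AI-generated children's stories | 2 | 1/6 | 1/6 |
| Human-written children's stories | 3 | 1/5 | 2/15 |
| Fiction | 4 | 3/13 | 3/26 |
| Modern poetry | 6 | 25/87 | 25/261 |

Both trends hold for all $K$. The quantity $1/(12c_K^{\rm plain})$ is the mean of $\frac12,\dots,\frac1K$, so the plain cost increases. The quantity $6c_K^{\rm marked}$ is the average of $1/(i-1)$ over $2\le i\le K$ with weights $1/i$, so the marked cost decreases. Opening brackets add nothing to the entropy of the text, yet they save a factor $K/2$ in memory.

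## IV. What a reader must remember

After token $t$, consider the leaf containing that token, together with all left siblings of this leaf and of its ancestors. Listed from right to left, they form the *stack*. Let $s(r)$ be the number of tokens preceding stack item $r=0,1,\dots$, and call $A(r)=t-s(r)$ the *age* of this boundary. In both forms, the text read so far determines the stack.

A stack position is *live* if the reader has to treat it as the beginning of a chunk that is still open. In the plain form, we call every position live. In the marked form, the live positions are those at which an open chunk does begin.

**Theorem 2.** *Fix $\delta>0$. For every reader with excess surprisal at most $\varepsilon$, there are estimates $\hat s(r)$, computed from $t$ and $M_t$ alone, with the following property. For uniformly random $t$, with probability $1-o(1)$,*
$$|\hat s(r)-s(r)|\le A(r)^{3/2}\,\varepsilon^{1/2-o(1)}\tag{6}$$
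*simultaneously for all live positions with $\varepsilon^{-\delta}\le A(r)\le\varepsilon^{-1+\delta}$.*

Within this range, boundaries younger than $\varepsilon^{-1/3+\delta}$ are therefore remembered exactly. The reader of Theorem 1 rounds boundaries to a grid with spacing (6).

The following heuristic explains Eqs. (5) and (6). Misplacing a boundary of age $A$ by $\Delta$ tokens changes the predicted closing time of its chunk, at a cost of about $(\Delta/A)^2$ nats. Such chunks close once in about $A$ tokens. The cost per token is thus $\Delta^2/A^3$, and setting it equal to $\varepsilon$ gives Eq. (6). With $L=\ln(1/\varepsilon)$, a boundary of age $e^u$ then occupies
$$\varphi(u)=\max\Big\{0,\ \min\Big(u,\frac{L-u}2\Big)\Big\}\tag{7}$$
nats. The graph of $\varphi$ is a triangle of area $L^2/6$. The number of live boundaries per unit of $u$ is
$$\rho^{\rm plain}=\frac{K-1}{2(H_K-1)},\qquad \rho^{\rm marked}=\frac{K-1}{K(H_K-1)},\tag{8}$$
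which gives $c_K=\rho/6$.

The main difficulty is to exclude a cheaper summary of the past. Nested chunks often close at the same token, so that a single closing time depends on several boundaries. In the SI we show that these boundaries can be read off from the zeros of a polynomial that governs the closing time. Accurate prediction determines this polynomial, and hence each boundary separately.

## V. Context length

A reader with a *context window* of length $w$ is one whose state is $M_t=(X_{t-w+1},\dots,X_t)$.

**Theorem 3.** *For every $K\ge2$ and in both forms, the shortest context window that allows excess surprisal at most $\varepsilon$ has length $\varepsilon^{-1+o(1)}$.*

The exponent is the same for all $K$. Compared with Theorem 1, this shows that the useful content of a window of $w$ tokens fits into order $\ln^2w$ nats.

## VI. Related work

The memory–surprisal trade-off was formulated by Hahn, Degen and Futrell [1], who bound it from below in terms of conditional mutual informations between words. Our lower bound starts from their chain-rule inequality, Eq. (S6) below. We apply it at all scales at once and use it to decode the stack.

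Marzen and Crutchfield [5] give upper bounds of order $\ln(1/\varepsilon)$ on the coding cost of nearly optimal predictive features of finite hidden Markov models. Their prefactor is a fractal dimension, and they ask about more complex processes. Logarithmic memory laws for recursively updated predictors appear in [6]. The extra logarithm in Eq. (5) arises because the number of relevant coordinates itself grows with the accuracy. Sharan et al. [7] give general upper bounds on context length in terms of the mutual information between past and future.

Stack depth has long served as a measure of linguistic memory, and it is known to depend on the parsing strategy [8, 9]. The memory needed to generate bracket languages of bounded depth is determined in [10]. Those studies count stack entries and their labels, whereas the leading cost here comes from remembering *when* the entries began. Keeping logarithmically many time stamps is a standard idea in streaming algorithms [11], and memories that blur with age are studied in [12]. We know of no earlier determination of the trade-off for the ensemble (1).

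Sivan et al. [4] analyze the subextensive part of $H(N)$ and find that it differs from Hilberg's hypothesis for natural language [13]. Their comparison concerns whole trees of different sizes. Theorem 3 concerns prediction inside one long text, where Hilberg's hypothesis would call for a window of about $\varepsilon^{-2}$ tokens. Slowly decaying gains from long contexts are also reported for language models [14].

## Discussion

The interpretation of $K$ as a memory load [2] receives qualified support. When the beginnings of chunks are not announced, a larger branching factor does require more memory at equal, small excess surprisal. When they are announced, it requires less. In neither case does a bounded memory suffice to reach $h_K$.

These conclusions have several limitations. The reader predicts the tree, including the positions of its empty parts, and does not predict words. The constants refer to the two written forms defined above. The results are asymptotic, and we give no useful error estimate at moderate $\varepsilon$. Finally, the sharp constant concerns the average entropy of memory. For the logarithm of the number of states we determine only the order of growth.

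---

# Supplementary Information

Put $k=K-1$, $Z=Z_K$, $\mu=H_K-1$, $L=\ln(1/\varepsilon)$ and $\ell=\lceil\ln^2L\rceil$. Let $Z_0(n)=\mathbf 1\{n=0\}$. We take $L$ large and $N>e^L$.

We write $a\lesssim b$ if $a\le b\exp((\ln L)^C)$ for a constant $C=C(K)$, and $a\approx b$ if also $b\lesssim a$. A product of $O(\ell)$ such inequalities is again of this kind. A product of $O(L)$ of them loses a factor $e^{o(L^2)}$.

## S1. The chunks around a token

The *spine* of token $t$ consists of its leaf $v_0$ and the successive ancestors $v_1,\dots,v_d$. Let $v_j$ cover tokens $s_j+1,\dots,f_j$, and put $n_j=f_j-s_j$. Let $i_j\in\{1,\dots,K\}$ be the *slot* of $v_j$ among the parts of $v_{j+1}$. Then
$$s_j=s(r_j),\qquad r_j=\sum_{l<j}(i_l-1).$$
In the marked form, the live positions are the $r_j$ with $j\ge1$.

### Depth

**Lemma 1.** *Let $D_t(B)$ count the spine chunks of size at most $B$. There is $C_0=C_0(K)$ such that, for all $N$, $t$ and $B\ge2$,*
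$$\mathbb E\big[D_t(B);\ D_t(B)>C_0\ln B\big]\le 1/B .$$
*The expected number of spine chunks with size in $(B,2B]$ is $O(1)$. The expected number of chunks of $T$ larger than $B$ is $O(N/B)$.*

*Proof.* Consider the event that a chunk of size $n$ is unsplit or has all parts at most $3n/4$. Its probability is positive for each $n\ge2$ and has a positive limit, so it is bounded below. Descending the spine, $D_t(B)$ is therefore dominated by a sum of $O(\ln B)$ independent geometric variables. Chernoff's bound gives the first claim. The count in $(B,2B]$ is dominated by a sum of three such variables. Finally, the number of chunks larger than $B$ equals $\sum_t\sum_{v\ni t,\,n_v>B}1/n_v$, and we sum over dyadic ranges. ∎

### Regular spines

Call a spine chunk *large* if its size lies in $[e^{\sqrt L},e^L]$. Call $(T,t)$ *regular* if the following hold.

* **(R1)** At most $C_0L$ spine chunks have size at most $e^L$. The largest of them, the *top chunk*, has size at least $e^L/L$.
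* **(R2)** Every part of a large chunk of size $n$ has size at least $n/L^2$.
* **(R3)** The spine does not pass through the same slot in $\ell$ consecutive large chunks.
* **(R4)** For each slot $i$, uniformly in $0\le u\le L$,
$$\#\{j:\ n_{j+1}\le e^u,\ i_j=i\}=u/(K\mu)+o(L).$$

**Lemma 2.** *The error term in (R4) can be chosen so that, for uniformly random $t$, the pair $(T,t)$ is regular with probability $1-o(1)$, uniformly in $N$.*

*Proof.* For uniform $t$, the descent along the spine is a Markov chain. From size $n$, it enters slot $i$ and size $n'\le n$ with probability
$$\frac{n'}n\,\frac{Z_k(n-n')}{Z(n)}\le\frac{kn'}{n^2},\tag{S1}$$
where $n'=n$ means that the chunk is unsplit. The slot is uniform and independent of $n'$.

The first part of (R1) follows from Lemma 1. From $n>e^L$, the chain stops with probability $O(1/n)$, and jumps below $e^L/L$ with probability $O(e^{2L}/(Ln)^2)$. Summing over dyadic ranges with Lemma 1 gives the second part.

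In a uniform division, each part takes any given value with probability at most $k/n$. So (R2) fails with probability $O(L^{-2})$ per step. A violation of (R3) begins with probability at most $K^{1-\ell}$ per step. A union bound over $C_0L$ steps handles both.

By (S1), $n'/n$ converges in law to $\mathrm{Beta}(2,k)$, and $\ln(n/n')$ has uniformly exponential tails. For large chunks, $\ln(n/n')$ therefore has bounded conditional variance and conditional mean $\psi(K+1)-\psi(2)+o(1)=\mu+o(1)$, where $\psi$ is the digamma function. Apply Doob's inequality to the centered sums of these decrements and of the slot indicators, for at most $C_0L$ steps from the top chunk. With probability $1-o(1)$, uniformly in $u\ge\sqrt L$, the descent to size $e^u$ takes $(L-u)/\mu+o(L)$ steps, shared equally among the slots up to $o(L)$. By Lemma 1, with probability $1-o(1)$ only $O(\sqrt L)$ steps remain below $e^{\sqrt L}$. This proves (R4). ∎

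We record some consequences of regularity. If stack item $r\ge1$ is a part of a large chunk of size $n$, then
$$n/L^2\le s(r-1)-s(r)\le A(r)\le n.\tag{S2}$$
A spine chunk of size $n\in[e^{2\sqrt L},e^L]$ has a start of age $\approx n$, because the spine uses a slot other than $1$ within $\ell$ steps below it. The leaf is shorter than $e^{\sqrt L}$, because large chunks are split.

Call position $r$ *intermediate* if
$$L^{2/3}\le\ln A(r)\le L-L^{2/3}.$$
Such a boundary lies strictly inside the top chunk, and its item is a part of a large chunk. All spine chunks within $O(\ell)$ steps of that one are large and have size $\approx A(r)$.

A step through slot $i$ contributes $i-1$ live positions in the plain form and $\mathbf 1\{i\ne1\}$ in the marked form. The function $\varphi$ is 1-Lipschitz, and is at most $L^{2/3}$ outside the intermediate range. Hence (R4), (S2) and integration by parts give, uniformly in $u\in[0,L]$,
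$$\sum_{\substack{r\text{ live, intermediate}\\ \ln A(r)\ge u}}\varphi(\ln A(r))=\rho\int_u^L\varphi+o(L^2).\tag{S3}$$
For $u=0$, the main term is $c_KL^2$.

## S2. Locating boundaries from the law of the future

Fix $t$. For a past $x=(X_1,\dots,X_t)$ of positive probability, let $P_x$ be the conditional law of the tree. Let $P_x^\tau$ be the conditional law of $X_{t+1},\dots,X_{t+\tau}$. Call $x$ *good* if $P_x(\text{regular})\ge1/2$. By Lemma 2 and Markov's inequality, the past at a uniform time is good with probability $1-o(1)$. The stack of a good past satisfies (S3).

### Closing times

The past fixes the subtrees to the left of the spine. Summing Eq. (1) over those to its right gives
$$P_x(i_0,\dots,i_{d-1};f_0,\dots,f_d)\ \propto\ \prod_{j=0}^{d-1}\frac{Z_{K-i_j}(f_{j+1}-f_j)}{Z\big(f_{j+1}-s(r_{j+1})\big)}\tag{S4}$$
on the admissible descriptions. A description is admissible if:

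* $r_d$ is the last stack position, and $t\le f_0\le\dots\le f_d=N$;
* $v_1$ has the same span as $v_0$ exactly when $n_0\ge2$;
* $n_{j+1}>n_j$ for $j\ge1$;
* in the marked form, the slots are those announced by $x$.

When $f_j<t+\tau$, the variables $X_{t+1},\dots,X_{t+\tau}$ determine $i_0,\dots,i_{j-1}$ and $f_0,\dots,f_j$, by a rule that does not depend on $x$. Indeed, the initial symbols $*$ give $f_0$, and the closing bracket of $v_{l+1}$ follows exactly $K-i_l$ complete parts after $v_l$.

For $2\le p\le q$, a *frame* $\xi$ with first index $p$ is an event that specifies $i_0,\dots,i_q$ and two ends $f_{p-1}=y$, $f_{q+1}=z$, where
$$i_{p-1}<K,\qquad i_p=\dots=i_{q-1}=K,\qquad i_q<K.$$
On this event, $v_p,\dots,v_q$ close at a common token $f$. Distinct frames with the same $p$ are disjoint.

Sum (S4) over the remaining variables. For $y<f<z$, admissibility does not depend on $f$, so
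$$P_x(\xi,\,f_p=f)=C_x(\xi)\,\frac{Z_{K-i_{p-1}}(f-y)\,Z_{K-i_q}(z-f)}{F_x(f)},\qquad F_x(f)=\prod_{j=p}^qZ\big(f-s(r_j)\big).\tag{S5}$$
For $f=y$ and $f=z$, the right side is an upper bound. If the slots are incompatible with $x$, the probability is zero and we set $C_x(\xi)=0$.

### Every live boundary affects a closing time

**Lemma 3.** *Let $x$ be good and let $r$ be live and intermediate. Let $\tau$ be the least power of two above $L^{4\ell}A(r)$. There is a set $\Xi$ of frames with a common first index such that $P_x(\Xi)\gtrsim1$ and each frame in $\Xi$ satisfies:*

1. *$q-p<\ell$ and $r\in\{r_p,\dots,r_q\}$;*
2. *$z<t+\tau$ and $z-y\gtrsim\tau$;*
3. *the starts $s(r_p),\dots,s(r_q)$ have ages at most $\tau$, and their ages and mutual distances are $\gtrsim\tau$.*

*Proof for the marked form.* Item $r$ is the first part of some $v_j$. The past determines the slots, and hence the indices $p\le j\le q$ of the frame around $v_j$. On a regular tree, (R3) gives $q-p<\ell$. The chunks $v_{p-1},\dots,v_{q+1}$ have sizes $\approx\tau$, all smaller than $\tau$. Since $i_q<K$, the chunk $v_q$ has a right sibling, so $z-y\gtrsim\tau$ by (R2). Consecutive starts are separated by $k$ left siblings, and each start has age $\approx\tau$. Take for $\Xi$ the frames that arise in this way from regular trees. Then $P_x(\Xi)\ge1/2$.

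*Proof for the plain form.* Here $s(r)$ need not be the start of a spine chunk. We show that it is one with conditional probability $\gtrsim1$.

On a regular tree, let item $r$ be a part of $U=v_{j+1}$, and put $V=v_{j-\ell}$. Let $\nu=r_{j+1}-r_{j-\ell}$ and $\nu_1=r-r_{j-\ell}$, so that $1\le\nu_1\le\nu\le k(\ell+1)$. By (R1) and the pigeonhole principle, we may fix $j$, $\nu_1$ and the word of slots $i_{j-\ell},\dots,i_j$ while retaining probability $\gtrsim1$.

Let $\zeta$ denote the slots and ends up to $V$ and from $U$ onward. We consider only values of $\zeta$ that occur in the retained trees. The sizes of $V$ and $U$ are $\approx\tau$ and smaller than $\tau$. By (R2) and (R3), the distance $b$ between their ends is also $\approx\tau$.

Now join $V$ to $U$ by any word of $a=O(\ell)$ slots with $\sum(i-1)=\nu$, or equivalently $\sum(K-i)=ak-\nu$. By (S4), the probability of the result is a factor depending only on $x$ and $\zeta$, multiplied by
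$$\Sigma=\sum_{\text{ends between }V\text{ and }U}\ \prod_{\text{steps}}\frac{Z_{K-i}(\text{increment of the end})}{Z(\text{size})}.$$
Every denominator is $\approx\tau^k$. For the original word, convolving the numerators gives
$$\Sigma\lesssim\tau^{-ak}Z_{ak-\nu}(b)\lesssim\tau^{-\nu-1}.$$

Compare this with the word made of $\nu_1$ twos, then two ones, then $\nu-\nu_1$ twos. Let $a_0\ge2$ be the number of its letters smaller than $K$. The other letters force a zero increment. Restrict the $a_0$ free increments to be at least $b/(2a_0)$, which leaves $\gtrsim\tau^{a_0-1}$ choices. These are admissible, because every step adds a nonempty stack item or a positive increment. Thus, for the new word,
$$\Sigma\gtrsim\tau^{a_0-1}\,\tau^{ak-\nu-a_0}\,\tau^{-ak}=\tau^{-\nu-1}.$$
Different $\zeta$ give different descriptions, so the new descriptions have total probability $\gtrsim1$. In each of them, the two ones delimit a frame with $p=q=j-\ell+\nu_1+1$, $r_p=r$ and $z-y\ge b/a_0$. These frames satisfy 1–3. ∎

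### Boundaries as zeros of a polynomial

**Lemma 4.** *Let $x,r,\tau$ be as in Lemma 3. Let $x'$ be any past at time $t$ such that $P_x^\tau$ and $P_{x'}^\tau$ have total variation distance at most $\eta\le e^{-\sqrt L}$. Then the stack of $x'$ has a position $r$, and its boundary satisfies $|s'(r)-s(r)|\lesssim\eta\tau$.*

*Proof.* The events $\{\xi,f_p=f\}$ with $\xi\in\Xi$ are disjoint and are determined by the next $\tau$ observations. Since $P_x(\Xi)\gtrsim1$, some frame $\xi\in\Xi$ of positive probability satisfies
$$\sum_{y<f<z}P_x(f_p=f\mid\xi)\,\Big|1-\lambda\frac{F_x(f)}{F_{x'}(f)}\Big|\lesssim\eta,\qquad\lambda=\frac{C_{x'}(\xi)}{C_x(\xi)} .$$
If $\lambda=0$, the absolute value is understood to be $1$.

Let $J=k(q-p+1)=O(\ell)$ be the degree of $F_x$. On $[y,z]$ we have $F_x\approx\tau^J$. On the middle third of this interval, the numerator in (S5) is $\gtrsim$ its maximum. Therefore $P_x(f_p=f\mid\xi)\gtrsim1/\tau$ on the middle third. This forces $\lambda>0$, so the stack of $x'$ has the required positions. It also shows that
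$$|F_{x'}(f)/\lambda-F_x(f)|\lesssim\eta\tau^J$$
for at least half of the integers in the middle third. Choose $J+1$ of these integers at mutual distances $\gtrsim\tau$. Lagrange interpolation extends the bound to all complex $f$ with $|f-t|\le2\tau$.

The zeros of $F_x$ come in blocks $s(r_j)-1,\dots,s(r_j)-k$, one for each $j$, and likewise for $F_{x'}$. Choose $R\approx\tau$ such that $5R$ is smaller than $\tau$ and than the distances between the starts. On the circles of radii $R$ and $2R$ around $s(r_j)$, we have $|F_x|\gtrsim\tau^J$. Hence $G=F_{x'}/(\lambda F_x)$ satisfies $|G-1|\lesssim\eta$ on both circles.

By Rouché's theorem, $F_{x'}$ has exactly $k$ zeros in each of the two discs. A block that meets the smaller disc lies inside the larger one, so these zeros form a single block. Different $j$ give different blocks, and both lists of starts are monotone in $j$. The block near $s(r_j)$ is therefore that of $s'(r_j)$. Integrating over the smaller circle,
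$$k\,\big(s'(r_j)-s(r_j)\big)=\frac1{2\pi i}\oint f\,\frac{G'(f)}{G(f)}\,df=-\frac1{2\pi i}\oint\ln G(f)\,df .$$
The last expression has modulus $\lesssim\eta\tau$. Since $r$ is one of the $r_j$, the lemma follows. ∎

## S3. Lower bound on memory

Consider any reader with excess surprisal at most $\varepsilon$, and set $\varepsilon_u=0$ for $u>N+1$.

### Proof of Theorem 2

For $u>t$, the state $M_{u-1}$ is generated from $M_t,X_{t+1},\dots,X_{u-1}$ and independent randomness. The entropy of $X_u$ given these variables is therefore at most $H(X_u\mid X_{<u})+\varepsilon_u$. Also, $M_t$ is independent of the future given the past. As in [1], the chain rule gives
$$I(X_{\le t};\,X_{t+1},\dots,X_{t+\tau}\mid M_t)\le\sum_{u=t+1}^{t+\tau}\varepsilon_u .\tag{S6}$$
Let $Q_m^\tau$ be the law of the next $\tau$ observations given $M_t=m$. The left side of (S6) is the expectation of $D_{\rm KL}(P_x^\tau\,\|\,Q_m^\tau)$ over the past $x$ and the state $m$. The average of the right side over $t$ is at most $\tau\varepsilon$.

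Say that a past $x$ *matches* $m$ if $x$ is good and
$$\|P_x^\tau-Q_m^\tau\|_{\rm TV}\le L\sqrt{\tau\varepsilon}\quad\text{for all powers of two }\tau\le e^L .$$
By the inequalities of Pinsker and Markov, each of these $O(L)$ conditions fails with probability $O(L^{-2})$ at a uniform time. So the actual past matches $M_t$ with probability $1-o(1)$.

Suppose that $x$ and $x'$ match the same state, and let $r$ be live and intermediate for $x$. Lemma 4 applies with $\eta=2L\sqrt{\tau\varepsilon}\lesssim\exp(-L^{2/3}/2)$, and gives
$$|s'(r)-s(r)|\lesssim A(r)^{3/2}\varepsilon^{1/2}.\tag{S7}$$
For each $t$ and $m$, choose one matching past $x_m$ if there is one, and let $\hat s(r)$ be its boundaries. Applying (S7) to the actual past and to $x'=x_{M_t}$ proves Theorem 2. ∎

### Proof of the lower bound in Theorem 1

Now apply (S7) with $x=x_m$. For each live intermediate position $r$ of $x_m$, let $I_r$ be the interval of integers allowed by (S7). By (S2), these intervals are disjoint. Each lies at distance between $A(r)/2$ and $2A(r)$ from $t$, and
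$$|I_r|/A(r)\lesssim\max\big\{1/A(r),\sqrt{A(r)\varepsilon}\big\}=e^{-\varphi(\ln A(r))}.$$

The *divisions* of a chunk are the $k$ locations between its consecutive parts. Among the spine chunks of size at most $e^L$, consider the $\lfloor C_0L\rfloor$ largest. Let $E_m$ be the event that every $I_r$ contains a division of one of them. If $x_m$ does not exist, let $E_m$ be empty.

A stack boundary strictly inside the top chunk is a division of the top chunk or of a spine chunk below it. So $E_m$ occurs whenever $(T,t)$ is regular and its past matches $m$. Consequently
$$\frac1N\sum_t P(T\in E_{M_t})=1-o(1).\tag{S8}$$

For fixed $t$ and $m$, however, $E_m$ is very unlikely. Assign each $I_r$ to a chunk and to one of its divisions. There are at most $kC_0L$ choices per interval, and different intervals need different divisions. Reveal the chunks from the top down. For a chunk of size $n$, the probability that $a\ge1$ specified divisions fall in their assigned intervals is at most
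$$\frac{(n+1)^{k-a}\prod|I_r|}{Z(n)}\le\prod\frac{k!\,|I_r|}{n+1},$$
where the products run over those intervals. A chunk that contains token $t$ and meets $I_r$ has $n\ge A(r)/2$. There are $O(L)$ intervals, so (S3) gives
$$P(E_m)\le\prod_r\frac{2k!\,kC_0L\,|I_r|}{A(r)}\le\exp\big(-c_KL^2+o(L^2)\big).\tag{S9}$$

Apply the data-processing inequality to the event $\{T\in E_{M_t}\}$, under the joint law of $(T,M_t)$ and under the product of its marginals:
$$H(M_t)\ge I(T;M_t)\ge P(T\in E_{M_t})\,\big(c_KL^2-o(L^2)\big)-\ln2 .$$
Averaging over $t$ and using (S8) completes the proof. ∎

## S4. A reader that attains the bound

Put $B=\lceil L^3/\varepsilon\rceil$ and $D=\lceil C_0\ln B\rceil$. The reader divides its input into *pages* of $B$ consecutive $X_t$, padding the last page with dummy tokens. It starts afresh on each page and counts the number $c$ of tokens read on it. We define its behavior on every string $Y$ that has $B$ token symbols and ends with one, whether or not $Y$ comes from a tree.

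### Recognizing chunks

The *height* of a chunk is the length of its longest chain of nested chunks, itself included. The reader keeps a word of at most $(K+1)D$ letters, each standing for a stretch of input. A letter records only its kind: a bracket, an empty part, a single token, a run, a *fragment* ${*}\cdots{*}$, or a chunk of a given height. The word is updated as follows.

* An opening bracket, a $0$ or a $\bullet$ is appended.
* A $*$ is merged into the last letter if that is a single token, a run or a fragment. Otherwise it is appended as a fragment.
* On a closing bracket, the reader checks whether the word ends with a legal list of $K$ parts, preceded in the marked form by an opening bracket. A legal list has no fragment and no chunk of height $D$. It consists either of one run and $k$ empty parts, or of no run and at least two nonempty parts. If the check succeeds, these letters are replaced by one chunk letter, and the chunk is *recognized*. Otherwise the bracket is appended and the whole word is discarded.
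* The oldest letter is discarded if the word becomes too long. The whole word is discarded at the end of the page.

With $\kappa=1/(6B+6)$, define
$$W(Y)=\kappa^{\#\text{discarded letters}}\prod_{v\text{ recognized}}\frac1{Z(n_v)} .$$
The string $Y$ is the concatenation of the stretches represented by the discarded letters. Each stretch is a bracket, a $0$, one of at most $2B$ strings of token symbols, or a complete chunk. The chunks of a given size have total weight at most $1$, by Eq. (1). One discarded letter thus has total weight at most $\kappa(3B+3)=1/2$, and
$$\sum_YW(Y)\le\sum_{u\ge1}2^{-u}=1.\tag{S10}$$

### Rounding the boundaries

An *opening letter* is an opening bracket in the marked form. In the plain form it is any letter other than a bracket or a fragment. For each location $s$ at which an opening letter of the current word begins, the reader keeps one record $(S,g)$, initially $(s,0)$. Locations are measured from the start of the page.

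After each token, and as long as
$$2^{g+1}\le\frac{(c-S)^{3/2}}{4\sqrt B},$$
the reader repeats the following step. If $S$ is an odd multiple of $2^g$, it adds $\pm2^g$ to $S$ according to a fair coin. In either case it then increases $g$ by one.

Let $A=c-s\le B$. By induction, $S$ is a multiple of $2^g$, $|S-s|\le2^g-1$, and either $g=0$ or $2^g\le A^{3/2}/(2\sqrt B)$. The induction uses $c-S\le3A/2$ and $(3/2)^{3/2}<2$. After each update we therefore have
$$|S-s|\le\frac{A^{3/2}}{2\sqrt B}\le\frac A2,\qquad 2^{g+1}>\frac{(A/2)^{3/2}}{4\sqrt B}.\tag{S11}$$
Given $Y$, the values $S$ at different locations are independent bounded martingales, each with mean $s$.

When a chunk $v$ is recognized, the reader estimates its size by $\tilde n_v=c-S$, using the record at its start. Put
$$\Delta_v=\ln Z(\tilde n_v)-\ln Z(n_v),\qquad\Delta=\sum_v\Delta_v .$$
As a function of a real variable $n$, $\ln Z$ has first derivative in $[0,k/n]$ and second derivative in $[-k/n^2,0]$. By (S11),
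$$|\Delta_v|\le k\sqrt{n_v/B},\qquad -\frac{kn_v}{2B}\le\mathbb E[\Delta_v\mid Y]\le0 .$$

Each token lies in at most $D$ recognized chunks. So $\sum_vn_v\le DB$, and at most $D$ recognized chunks share a start. Group the $\Delta_v$ by their starts. The groups are independent given $Y$. By the Cauchy–Schwarz inequality, the squares of the bounds on their sums add up to at most $k^2D^2$. Hoeffding's lemma now gives, for every $Y$,
$$\mathbb E[e^{-\Delta}\mid Y]\le\exp\big(kD/2+k^2D^2/2\big)=e^{O(L^2)}.\tag{S12}$$

### Prediction

Let $\omega$ list the coins tossed on a page, and let $\pi(\omega\mid Y)$ be their probability. Define a probability law
$$Q(Y,\omega)=W(Y)\,e^{-\Delta}\,\pi(\omega\mid Y)/\Omega .$$
By (S10) and (S12), the normalizing constant satisfies $\ln\Omega\le O(L^2)$.

The state of the reader consists of the counter, the word and the records. The numerator of $Q$ is a product of factors $\kappa$, $1/Z(\tilde n_v)$ and $1/2$, each determined by the current state and by subsequent symbols and coins. Under $Q$, the law of the next $X_t$ given all earlier symbols and coins therefore depends only on the state. The reader uses this law as its prediction $q$. None of these rules involves $t$ or $N$.

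By the chain rule, $-\ln Q(Y,\omega)$ is the reader's surprisal on the page plus the surprisal of the coins under $Q$. Under the true process, the latter has expectation at least $\mathbb E[-\ln\pi]$, by Gibbs' inequality. Since $\mathbb E[\Delta\mid Y]\le0$,
$$\mathbb E\sum_{t\in\text{page}}-\ln q(X_t\mid M_{t-1})\le\mathbb E[-\ln W(Y)]+O(L^2).\tag{S13}$$

On an actual text, the parts in the word always form a top segment of the true stack, so every recognized chunk is a chunk of $T$. Conversely, by induction on height, every chunk of height at most $D$ written within one page is recognized. An unrecognized chunk is therefore of one of three types, whose expected numbers are bounded by Lemma 1:

* those larger than $B$, of which there are $O(N/B)$;
* the others that contain the last token of a page, of which there are $O(NL/B)$;
* the others of height above $D$, of which there are at most $\sum_t\mathbb E[D_t(B);D_t(B)>D]\le N/B$.

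For $N>B$, each discarded letter is a bracket or a part of an unrecognized chunk, a piece of a run cut by a page break, or a dummy token. Their expected number is thus $O(NL/B+B)$, and each costs $\ln(1/\kappa)=O(L)$. Summing (S13) over pages and using Eq. (1), the total expected surprisal is at most
$$H(N)+O(NL^2/B)+O(BL).$$
For small $\varepsilon$ and large $N$, this is at most $H(N)+\varepsilon N$.

### Memory

The counter, the word, the assignment of records to letters and the levels $g$ can be encoded in $O(L\ln L)$ nats. Given these, a record is specified by the integer $b=\lfloor(c-S)/2^g\rfloor$. Encode it with probabilities proportional to $1/(1+b)$ on $\{0,\dots,2B\}$. By (S11),
$$1+b=O\big(\min\{A,\sqrt{B/A}\}\big),$$
so the record takes at most $\varphi(\ln A)+O(\ln L)$ nats.

There are $O(L)$ records. The code length is therefore always $O(L^2)$, which bounds the number of states. On an actual text, the records belong to distinct live positions, and those that are not intermediate contribute $O(L^{5/3})$ in total. By (S3), the code length is at most $c_KL^2+o(L^2)$ whenever $(T,t)$ is regular. Entropy is at most expected code length, so Lemma 2 gives
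$$\frac1N\sum_tH(M_t)\le(c_K+o(1))L^2 .$$
This completes the proof of Theorem 1. ∎

## S5. Context windows

We prove Theorem 3. At a given time, the prediction of the reader in S4 depends only on its coins and on the last $B$ observations. Averaging the prediction over the coins does not increase the expected surprisal. A window of length $B=\varepsilon^{-1+o(1)}$ therefore suffices.

Conversely, fix $0<\gamma<1/3$, and suppose that a window of length $w\le e^{(1-3\gamma)L}$ achieves excess surprisal at most $\varepsilon$. Define $E'_m$ like $E_m$, but keep only the intervals with $A(r)\ge e^{(1-\gamma)L}$. Equation (S8) still holds for $E'_m$. The proof of (S9), with $u=(1-\gamma)L$ in (S3), gives
$$P(E'_m)\le\exp\big(-\rho\gamma^2L^2/4+o(L^2)\big).$$

Fix $t$, and let $V$ be the largest spine chunk of size at most $e^{(1-2\gamma)L}$. On a regular tree, $V$ exists and its start has age greater than $w$. The window $M_t$ is then determined by the span and the subtree of $V$. The event $E'_m$ depends only on divisions made above $V$, which are independent of that subtree given the span. For each such span $\sigma$,
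$$P(\sigma,\ T\in E'_{M_t})=\sum_mP(M_t=m\mid\sigma)\,P(\sigma,E'_m)\le\sup_mP(E'_m).$$
There are at most $e^{2L}$ spans. Hence the probability that $(T,t)$ is regular and $T\in E'_{M_t}$ tends to zero, uniformly in $t$. This contradicts Lemma 2 and (S8). Since $\gamma$ is arbitrary, Theorem 3 follows. ∎
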